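# NEWTON'S METHOD FOR ORDINARY EQUATION MODELS: A SHARP CONE OF CONVERGENCE AND A LIMIT LAW FOR THE NUMBER OF ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordinary equation model is fitted by minimizing a quadratic form plus the penalty $\lambda(|\beta|^2-1)^2$. Undamped Newton's method is analyzed for this function, in exact arithmetic and for forms whose smallest eigenvalue is simple. Whenever the minimizers are nonzero, the method converges to a minimizer from every starting vector of length at least one within $60^\circ$ of it. No wider cone works for all forms. For a fixed form and a random start with a density in this region, the number of iterations needed for accuracy $\lambda^{-p}$, divided by $\log\lambda$, converges in distribution as $\lambda\to\infty$. The limit is the absorption time of an explicit jump process. Exceptional starts need order $\lambda^{1/3}$ iterations.

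Key words and phrases: Jump processes, Mathematical equation models, Newton's method, Penalty function methods, Tent map.

JEL classification: C61

## 1. Introduction

Many scientific laws are implicit equations among quantities measured with error. In the ordinary equation models of Wei (2014), the means of the observations satisfy $\sum_{l=1}^q\beta_l\psi_l(\mu)=0$, where the $\psi_l$ are known and $|\beta|=1$. The coefficients are estimated by minimizing

$$S_\lambda(\beta)=\beta^tA\beta+\lambda(|\beta|^2-1)^2,\tag{1}$$

where $A$ is the Gram matrix of the $\psi_l$ at the estimated means. In Wei's examples a large $\lambda$ is fixed in advance, and Newton's method is one of the algorithms used. From where does this method converge, and how does its number of steps depend on $\lambda$?

The standard local theory guarantees convergence only in a ball of radius of order $1/\lambda$. Theorem 3.5 of Wei (2014) gives a convergent subsequence, but it assumes that the Hessian is invertible everywhere. This fails whenever the minimizers are nonzero, because the Hessian then has a negative eigenvalue at the origin and is positive definite far away.

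The answer obtained here has the following informal explanation. Let $\delta=|\beta|^2-1$. For small $\delta$ much larger than $1/\lambda$, one step gives

$$\delta^+\approx\tfrac34\delta^2+\frac{\mathrm{const}}{\lambda^2\delta^2}.$$

Thus the exponent $a$ in $\delta=\lambda^{-a}$ follows the tent map $a\mapsto2\min(a,1-a)$. The direction of $\beta$ hardly moves until $a$ falls within about $1/\log\lambda$ of $1/2$. This happens at nearly Poisson times, and it is followed by one large step of inverse iteration.

The closest earlier work is that of Tapia, Dennis and Schäfermeyer (2018), who related Newton's method for (1) to inverse iteration. Kim (2016) studied a similar function and showed that the Newton iterates approach an eigenvector provided that their norms converge. Li, Lu and Wang (2019) described the critical points of the equivalent rank-one approximation problem. Gould (1989) analyzed Newton steps near the path of penalized minimizers. Möller (2026) observed numerically that undamped steps jump out of a curved valley and return near the minimizer. These works give neither a region of convergence free of $\lambda$ and of the spectral gap nor a distribution for the number of steps.

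Two ingredients of the picture are familiar in dynamics. The maps $z^2+c/z^2$ with small $c$ were studied by Devaney and Garijo (2008). Jump processes arise from rare transitions of expanding maps in Dolgopyat and Wright (2012). Their theorems are not used here.

Section 2 gives the cone of convergence, and Section 3 gives the limit law. Two illustrations follow in Section 4, and Section 5 concludes. All proofs are in the supplementary materials appended to the article.

Hereafter, $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants free of $\lambda$, and $f\asymp h$ means $ch\le f\le Ch$.

## 2. The Cone of Convergence

Throughout, $q\ge2$, and $A$ is symmetric with eigenvalues $0\le a_1<a_2\le\dots\le a_q$. Let $e$ be a unit eigenvector for $a_1$, and let $\phi(\beta)$ be the angle between $\beta$ and $e$. For $\lambda>a_1/2$ the minimizers of (1) are $\pm\hat\beta$, where

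$$\hat\beta=\sqrt b\,e,\qquad b=1-a_1/(2\lambda).$$

The Newton iterates are $\beta_{k+1}=\beta_k-[\nabla^2S_\lambda(\beta_k)]^{-1}\nabla S_\lambda(\beta_k)$.

**Theorem 2.1.** *Every Hessian $\nabla^2S_\lambda(\beta_k)$ is positive definite, $\phi(\beta_k)$ is nonincreasing, and $\beta_k\to\hat\beta$, if the following conditions hold:*

*(i) $\lambda>a_1/2$.*

*(ii) $|\beta_0|\ge1$ and $\phi(\beta_0)\le\pi/3$.*

The angle in condition (ii) cannot be increased.

**Theorem 2.2.** *For every $\phi_0>\pi/3$ there is a $3\times3$ matrix $A$ with the following property. For all large $\lambda$, the iterates converge to a saddle point from a nonempty open set of starts with $|\beta_0|>1$ and $\phi(\beta_0)<\phi_0$.*

Theorem 2.1 and the continuity of simple eigenvectors give a statistical statement that involves no subsequences.

**Corollary 2.1.** *Let $A_n$ be random Gram matrices and let $\lambda_n\ge c>0$. With probability tending to one the Newton iterates converge, and their limit tends to $\beta^*$ in probability, if the following conditions hold:*

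*(i) $A_n\to A^*$ in probability, and the unit vector $\beta^*$ spans the kernel of $A^*$.*

*(ii) The fixed start has length at least one and makes an angle less than $\pi/3$ with $\beta^*$.*

## 3. Asymptotic Aspects of the Number of Iterations

### 3.1 The Limit Law

For a unit vector $u$, let $\sigma(u)=|Au-(u^tAu)u|$.

**Definition 3.1.** *Take a Poisson process of points $(\tau,z)$ with unit intensity on $(0,\infty)^2$. The shift process $u(\tau)$ starts at a unit vector with $0<\phi<\pi/3$. At each point $(\tau,z)$, its current value $u$ is replaced by the unit vector along*

$$\left[A-\left\{u^tAu-\sqrt3\,\sigma(u)\cosh z\right\}I\right]^{-1}u .$$

*The infinitely many small jumps are handled by keeping the points with $z\le Z$ and letting $Z\to\infty$. Let $\zeta$ be the time at which $\phi(u(\tau))$ reaches zero.*

Let $N_\lambda$ be the first $k$ with $|\beta_k-\hat\beta|\le\eta_\lambda$. The main result follows.

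**Theorem 3.1.** *Let $\zeta$ be the absorption time of the shift process started at $\beta_0/|\beta_0|$. Then $0<\zeta<\infty$ almost surely, and*

$$N_\lambda/\log\lambda\longrightarrow\zeta\quad\text{in distribution as }\lambda\to\infty,$$

*if the following conditions hold:*

*(i) $A$ and the law of $\beta_0$ do not depend on $\lambda$.*

*(ii) $\beta_0$ has a Lebesgue density, and almost surely $|\beta_0|>1$ and $\phi(\beta_0)<\pi/3$.*

*(iii) $\eta_\lambda\to0$, and $\eta_\lambda\ge\lambda^{-p}$ for some fixed $p$.*

**Remark 3.1.** The limit depends neither on the length of the start nor on the tolerance. All of its randomness, given the starting direction, is produced by the deterministic iteration.

For starts near $e$, the leading term of the mean is also free of the matrix and of the dimension.

**Theorem 3.2.** *Fix $A$ and put $\ell=\log\cot\phi(u(0))$. As $\ell\to\infty$,*

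$$E\zeta=\frac{1+O(1/\ell)}{(1-\log2)\,\ell}.$$

### 3.2 Exceptional Starting Vectors

The randomness of the start cannot be dropped. The exponent below is familiar from descent methods in curved valleys (see Dixon and Mills, 1994). Here it comes from the fixed point $2/3$ of the tent map.

**Theorem 3.3.** *Fix $A$ and a unit vector $u$ with $0<\phi(u)<\pi/3$, and assume condition (iii) of Theorem 3.1. As $\lambda\to\infty$, the supremum of $N_\lambda$ over the starts $ru$, $1<r\le2$, is of exact order $\lambda^{1/3}$.*

## 4. Illustrations

Consider the conic example of Wei (2014, Section 4.1), with nine products of Chebyshev polynomials and at least nine distinct sites on the ellipse. By Bézout's theorem, the kernel of $A^*$ is spanned by $\beta^*$. The first entry of $\beta^*$ is $-134/\sqrt{21052}$, so the start $(-1,0,\dots,0)^t$ makes an angle of about $22.6^\circ$ with it. Hence Corollary 2.1 applies as the number of replicates grows. The constant function is an adequate start for every penalty parameter.

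For $q=2$, put $v=\tan\phi(u)$ and $\xi=\sqrt3\cosh z$. The jump in Definition 3.1 becomes

$$v\longmapsto\frac{v^2(\xi-v)}{1+\xi v}.$$

The law of $\zeta$ then depends on the starting angle alone. The factor $\xi-v$ is positive for all $z$ as long as $v<\sqrt3=\tan60^\circ$.

## 5. Concluding Discussions

Within the cone, a large penalty parameter typically costs Newton's method only a logarithmic number of steps, although the orbit is chaotic. By affine invariance, the results extend to a constraint $\beta^tM\beta=1$ with $M$ positive definite, lengths and angles being measured by $M$. This covers bases that are not orthonormal.

Theorem 3.1 concerns convergence in distribution. It gives no rate and makes no claim about $EN_\lambda$. Starts confined to the unit sphere are covered by Theorem 2.1 but not by the limit law. Rounding errors and general nonlinear constraints are not treated.

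## Supplementary Materials

### S.1 One Newton Step

Choose orthonormal coordinates in which $e$ is the first basis vector and $D=A-a_1I=\mathrm{diag}(0,d_2,\dots,d_q)$. Put

$$\epsilon=\frac1{2\lambda-a_1},\quad L=\log\frac1\epsilon,\quad x=\frac\beta{\sqrt b},\quad \rho=|x|^2=1+\delta,\quad s=\frac\delta\epsilon .$$

Write $u=x/|x|$ as a multiple of $(1,v)$, so that $|v|=\tan\phi$. Up to a positive factor and an additive constant, $S_\lambda$ equals $\delta^2/4+\epsilon x^tDx/2$. Its Hessian is $H=\delta I+\epsilon D+2xx^t$, and its gradient is $Hx-2\rho x$.

For $s>0$ let $W_s=s(sI+D)^{-1}$, and let $W_0=ee^t$. The same symbol denotes the diagonal action on $v$. Since $HW_sx=(\delta+2x^tW_sx)x$, the next iterate is

$$x^+=2\rho H^{-1}x=\frac{2\rho\,W_sx}{\delta+2x^tW_sx},\qquad v^+=W_sv.\tag{S1}$$

Also define

$$g(\delta)=\frac{3\delta^2+4\delta^3}{(2+3\delta)^2}.$$

This is an increasing diffeomorphism of $(0,\infty)$ with $g(\delta)\le4\delta/9$.

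**Proof of Theorem 2.1.** Suppose that $\delta\ge0$ and $x_1\ge|x|/2$. Then $H$ is positive definite, and (S1) shows that the angle does not increase. Since $e^tW_sx=x_1$,

$$(2x+\delta e/x_1)^tx^+=2\rho,\qquad |2x+\delta e/x_1|^2=4\rho+4\delta+\delta^2/x_1^2\le4\rho^2 .$$

By the Cauchy–Schwarz inequality, $|x^+|\ge1$. Thus both suppositions persist.

Let $M_j=u^tW_s^ju$. Then $M_1\ge1/4$ and $M_2\le M_1$, so

$$\rho^+=\frac{4\rho^3M_2}{(\delta+2\rho M_1)^2}\le\min\left(4\rho,\frac{\rho^2}{2\delta}\right).$$

Hence $\rho_k\le\max(\rho_0,8)$. The numbers $s_k$ are therefore bounded, and $v_k\to0$. Then $M_1,M_2\to1$ and $\delta_{k+1}=g(\delta_k)+o(1)$, which gives $\delta_k\to0$. ∎

Now let $\delta>0$. Evaluate $R=u^tDu$ and $\sigma$ at the *new* direction $u^+$, and put

$$w=\sigma^2/(s+R)^2,\qquad \gamma=\epsilon R,\qquad \omega=\epsilon\sigma.$$

Then $(sI+D)u^+=(s+R)\sqrt{1+w}\,u$ and $u^tu^+=(1+w)^{-1/2}$. Substitution in $Hx^+=2\rho x$ gives

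$$\delta^+=\Gamma(\delta):=\frac{4\rho^3(1+w)}{\{2\rho+(\delta+\gamma)(1+w)\}^2}-1.\tag{S2}$$

So a step is the shear $(\delta,v)\mapsto(\delta,W_sv)$, followed by a map of $\delta$ alone for each fixed $v$.

The inequality $R\le\sin\phi\,|Du|$ and the identity $|Du|^2=R^2+\sigma^2$ give $R\le|v|\sigma$. They also give $\sigma\asymp|v|$ for bounded $v$.

Below, $\mathcal O$ denotes a bound that persists after applying at most two of the operators $\delta\partial_\delta$, $R\partial_R$ and $\sigma\partial_\sigma$.

**Lemma S.1.** *Fix $\kappa<\sqrt3$. As $\epsilon\to0$, uniformly for $0<R\le\kappa\sigma$ and bounded $\sigma,\delta,w$,*

$$\Gamma=\{g(\delta)+w-\gamma\}\{1+\mathcal O(\sqrt\omega)\},\qquad \Gamma\asymp\delta^2+w\ge c\omega,\tag{S3}$$

$$\frac{\partial\log\Gamma}{\partial\log\delta}=\pm2+O\left(\sqrt\Gamma+\omega/\Gamma\right).\tag{S4}$$

*The sign is $+$ if $\delta\ge\sqrt\omega$ and $-$ otherwise. If $\Gamma=O(\omega)$, then $\delta^2=2\omega e^z/\sqrt3$ with $z$ bounded. For bounded $z$, in the $C^2$ sense,*

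$$\Gamma/\omega=\sqrt3\cosh z-R/\sigma+o(1).\tag{S5}$$

*Proof.* The right side of (S2) is smooth in $(\delta,w,\gamma)$. It equals $g(\delta)$ when $w=\gamma=0$, and it equals $w$ when $\delta=\gamma=0$. Its $\gamma$-derivative at the origin is $-1$. Hence

$$\Gamma=g+w-\gamma+\mathcal O\{\delta w+\gamma(\delta+w+\gamma)\}.$$

Note that $w=\omega^2/(\delta+\gamma)^2$. For $\omega^{2/3}\le\delta\le\omega^{1/3}$, the inequality between arithmetic and geometric means gives $g+w\ge(\sqrt3-o(1))\omega$. Outside this range the same bound follows from the monotonicity of $g$ and $w$. Since $\gamma\le\kappa\omega$, we obtain $g+w-\gamma\asymp g+w\ge c\omega$. The remainder is $\mathcal O(\omega\sqrt{g+w})$, and (S3) and (S5) follow.

If $\delta\ge\sqrt\omega$, then $w-\gamma=\mathcal O(\omega)$ and $\delta g'=g\{2+O(\delta)\}$. Otherwise $g-\gamma=\mathcal O(\omega)$ and $\delta\partial_\delta w=-w\{2+O(\sqrt w)\}$. This proves (S4). ∎

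Consider orbits with $|v_0|\le\kappa<\sqrt3$ and with $\delta_0$ positive and bounded. By (S1) and (S3),

$$\sqrt w\asymp|v|-|v^+|\asymp\frac{|v|}{1+s}\asymp\frac{|v^+|}s,\qquad \delta^+\asymp\delta^2+w,\qquad s^+\ge c|v^+|.\tag{S6}$$

Moreover $\sqrt{\delta^+}\le\frac34\sqrt\delta+C(|v|-|v^+|)$, so that

$$\sum_i\sqrt{\delta_i}\le C\left(\sqrt{\delta_0}+|v_0|\right).\tag{S7}$$

These inequalities also show that once $|v|\le\lambda^{-p-1}$, the tolerance $\lambda^{-p}$ is met within $O(\log L)$ further steps.

**Proof of Theorem 2.2.** Take $A=\mathrm{diag}(0,d,1)$. For $d=0$ and the direction $(\cos\phi,0,\sin\phi)$, we have $R-\sqrt3\sigma=\sin\phi(\sin\phi-\sqrt3\cos\phi)$. This is positive for $\pi/3<\phi<\pi/2$. Hence, for small $d>0$, there is an open set of directions $u^+$ with nonzero entries, angle less than $\phi_0$, and $R-\sqrt3\sigma>d$.

Start in the direction of $(sI+D)u^+$, with $\delta=h\sqrt\epsilon$. This direction tends to $u^+$. By (S2),

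$$\delta^+/\epsilon\to\tfrac34h^2+\sigma^2/h^2-R.$$

The minimum of the limit over $h$ is less than $-d$. So for small $\epsilon$, some $h$ gives $\delta^+=-\epsilon d$.

At this $x^+$ the Hessian is invertible and maps the second basis vector $e_2$ to $2x_2^+x^+$. The next iterate is therefore $\sqrt{1-\epsilon d}\,e_2/u_2^+$. Along this axis, the length decreases to that of the nondegenerate saddle $\pm\sqrt{1-\epsilon d}\,e_2$. The Hessian on the way is singular only at length one. That length is met for only countably many values of $u_2^+$, which we avoid. A nondegenerate critical point attracts a neighborhood, so continuity completes the proof. ∎

**Proof of Theorem 3.3.** By (S7), only $O(\epsilon^{-1/4})$ steps have $\delta_i>\sqrt\epsilon$. Put $\xi_i=(|v_i|^2/\epsilon)^{1/3}$. At the other steps, (S6) gives $s_{i+1}\le C+C\xi_i^3/s_i^2$. Hence $\min(s_i,s_{i+1})\le C(1+\xi_i)$, and

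$$\xi_{i+2}\le\xi_i\{1-c/(1+\xi_i)\}.$$

Thus $O(\epsilon^{-1/3}+L)$ steps suffice.

For the lower bound, let $I=[\epsilon^{2/3}/K,K\epsilon^{2/3}]$ with $K$ large. While $|v|\ge|v_0|/2$, (S6) sends the left endpoint of $I$ above $I$ and the right endpoint below it. The intermediate value theorem then gives nested intervals of initial lengths whose orbits keep $\delta$ in $I$. Each such step multiplies $|v|$ by $1-O(\epsilon^{1/3})$, so the construction continues for $c\epsilon^{-1/3}$ steps. ∎

### S.2 The Shift Process

In the coordinate $v$, the jump in Definition 3.1 is

$$\Phi_z(v)=W_{s(v,z)}v,\qquad s(v,z)=\sqrt3\,\sigma(v)\cosh z-R(v).$$

Fix $1<\kappa<\sqrt3$ and work in the ball $\mathcal B=\{|v|<\kappa\}$.

Given $\eta>0$, let $\chi$ be a smooth cutoff that equals one near zero and vanishes for $|v|\ge\eta$. The *modified* process and iteration use $(1-\chi)R+\chi$ and $(1-\chi)\sigma+\chi$ in place of $R$ and $\sigma$. These functions are smooth and bounded below, and they still satisfy $R\le\kappa\sigma$. Since $|v|$ never increases, the modification has no effect while $|v|>\eta$.

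For the modified process, $|\Phi_zv-v|\le Ce^{-z}$ and $\mathrm{Lip}\,\Phi_z\le1+Ce^{-z}$. The sum of $e^{-z}$ over the Poisson points in a bounded time interval is finite. Hence the truncated processes converge almost surely. Letting $\eta\to0$ defines the shift process up to $\zeta$, and $\zeta>0$. The generator is

$$\mathcal G\varphi(v)=\int_0^\infty\{\varphi(\Phi_zv)-\varphi(v)\}\,dz.$$

**Proof of Theorem 3.2.** Let $\ell=-\log|v|$. For the unmodified process, $s(v,z)\asymp e^{z-\ell}$. The jump of $\ell$ is therefore $\ell-z+O(1)$ for $z\le\ell$, and it is $O(e^{\ell-z})$ beyond. For large $\ell$,

$$\mathcal G\ell=O(\ell^2),\qquad \mathcal G(1/\ell)=-\int_0^1\frac{y\,dy}{1+y}+O(1/\ell)=-(1-\log2)+O(1/\ell).\tag{S8}$$

Apply Dynkin's formula to $1/\ell$ at the first time when $|v|\le\eta$, and let $\eta\to0$. Since $\ell$ is nondecreasing, the formula for $E\zeta$ follows.

Every point with $z\le1$ contracts $|v|$ by a fixed factor. So large values of $\ell$ are reached from every start, and $\zeta<\infty$ almost surely. ∎

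### S.3 Convergence to the Shift Process

This subsection uses the modified iteration. By (S3), it preserves $(0,\Delta]\times\mathcal B$ for large $\Delta$. Let $P$ be its action on signed measures, and let $\|\cdot\|$ be the total variation norm. Write $\bar f$ for the $v$-marginal of $f$. For $h\in L^1(\mathcal B)$, put

$$Jh=L^{-1}m\otimes h,\qquad m(d\delta)=1_{[\epsilon,1]}(\delta)\,d\delta/\delta.$$

The following elementary fact will be used.

**(TV)** Suppose that maps between open sets of equal dimension converge locally in $C^1$, and that the limit has nonzero Jacobian almost everywhere. Then the images of an $L^1$-convergent sequence of densities converge in total variation.

To see this, approximate the limiting density by continuous functions supported in small balls on which the maps are injective, and change variables.

**Lemma S.2.** *Let $k=\lceil2\log_2L\rceil$. For each fixed integrable $f$, $\|P^kf-J\bar f\|\to0$.*

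*Proof.* Böttcher's theorem (Milnor, 2006, Theorem 9.1) conjugates $g$ analytically to squaring near zero. Extension by iteration gives a decreasing diffeomorphism $G$ of $(0,\infty)$ with $G\circ g=2G$. Near zero, $G(\delta)+\log(3\delta/4)$ is analytic and $O(\delta)$. Use the coordinate

$$a=G(\delta)/\Lambda(v),\qquad \Lambda=L-\tfrac12\log(27\sigma^2/64).$$

Suppose that $|a-1/2|\ge L^{-1/2}$ and $a\le1-L^{-1/2}$. By (S1) and (S3), one step is then within $O(e^{-\sqrt L/3})$, in $C^1$, of

$$(a,v)\mapsto(2\min(a,1-a),\,v).$$

We may assume that $f$ is smooth with compact support in the interior. In the new coordinates its density is $O(L)$, has derivatives $O(L^2)$, and is supported in $a\le C/L$.

After $j$ steps of the exact tent map, the density is a Riemann sum of mesh $2^{-j}$. It is supported in $a\le1/4$ while $2^j\le cL$, and it is bounded afterwards. For $j=k$ it equals $\bar f(v)+O(1/L)$. In particular, the tent orbits that come within $2L^{-1/2}$ of $1/2$ or $1$ during these steps have mass $O(kL^{-1/2})$.

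The remaining points form at most $2^k$ slabs. On each slab, the $k$th iterate is within $C^ke^{-\sqrt L/3}$, in $C^1$, of the corresponding affine branch of the tent iterate. This error is smaller than every power of $1/L$. Changing variables on each slab shows that the two image measures differ by $o(1)$.

Finally, the uniform law of $a$ differs from $m/L$ by $O(1/L)$. ∎

**Lemma S.3.** *Let $Q_\tau h$ be the law at time $\tau$ of the modified shift process with initial density $h$. If $n/L\to\tau>0$, then*

$$\|P^nJh-JQ_\tau h\|\to0,\qquad \|P^nf-JQ_\tau\bar f\|\to0$$

*for all fixed integrable $h$ and $f$.*

*Proof. Step 1: the semigroup.* Let $\nu_v(ds)$ be the image of $dz$ on $(0,\infty)$ under $s(v,\cdot)$, minus $1_{\{s>1\}}ds/s$. Its density is $O(s^{-2})$ at infinity, and $\|\nu_v\|$ is bounded. The formal adjoint of $\mathcal G$ is $\mathcal A=\mathcal A_0+\mathcal A_1$, where

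$$\mathcal A_0h=\int_1^\infty\{(W_s)_*h-h\}\frac{ds}s,\qquad \langle\mathcal A_1h,\varphi\rangle=\iint\{\varphi(W_sv)-\varphi(v)\}\,\nu_v(ds)h(v)\,dv.$$

The operator $\mathcal A_1$ is bounded on $L^1$. Let $\mathcal D$ be the dense subspace on which $\|(W_s)_*h-h\|=O(1/s)$.

On $\mathcal D$, the operator $\mathcal A_0$ is the generator of the semigroup that multiplies $v$ by a Poisson product of the commuting matrices $W_s$. That semigroup preserves $\mathcal D$, so $\mathcal D$ is a core (Ethier and Kurtz, 1986, Proposition 1.3.3). By bounded perturbation, the closure of $\mathcal A$ generates a strongly continuous semigroup $Q'_\tau$ with core $\mathcal D$.

To identify $Q'$, let $\mathcal G_Z$ be the generator truncated at $z\le Z$. For Lipschitz $\varphi$, the functions $\varphi_r=e^{r\mathcal G_Z}\varphi$ have Lipschitz constants $O(e^{Cr})$, uniformly in $Z$. Hence the derivative of $\langle Q'_rh,\varphi_{\tau-r}\rangle$ in $r$ is $O(e^{-Z})$. Letting $Z\to\infty$ gives $Q'=Q$.

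*Step 2: the image of $m$.* Fix $v$ and a large $K$. By (S3) and (S4), each $\xi\in[K\epsilon,1/K]$ has exactly two preimages under $\Gamma$ in $[\epsilon,1]$. On this range, $\Gamma_*m$ has density $1+O(\sqrt\xi+\epsilon/\xi)$ with respect to $d\xi/\xi$. So $\Gamma_*m-m$ has variation $O(K^{-1/2})$ there.

Values above $1/K$ come from $\delta\asymp1$ or from $s\asymp1$. In these regions $\Gamma$ converges in $C^1$ to $g(\delta)$ and to $\sigma^2/(s+R)^2$, respectively. Values below $K\epsilon$ are governed by (S5), where $d\delta/\delta=dz/2$ and $z$ takes both signs.

Apply (TV) and let $K\to\infty$. Up to $o(1)$, the measure $\Gamma_*m-m$ is the sum of a fixed integrable density in $\delta$ and of $\nu_v$ placed at $\delta=\epsilon s$. Its norm is bounded uniformly in $v$.

*Step 3: one step.* For $h\in\mathcal D$,

$$L(PJh-Jh)=\Gamma_*\big[m(d\delta)\{(W_s)_*h-h\}\big]+\big[\Gamma_*(m\otimes h)-m\otimes h\big].$$

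By (TV), applied in the variables $(s,v)$, the first term converges to a fixed density $f_1$ with $\bar f_1=\mathcal A_0h$. By Step 2, the second term is $f_2+\tilde\nu+o(1)$. Here $f_2$ is fixed, and $\tilde\nu$ is $\nu_v(ds)h(v)\,dv$ placed at $\delta=\epsilon s$.

By (TV) again, $P\tilde\nu$ converges to a fixed density $f_3$. Since $\Gamma_*m-m$ has total mass zero for each $v$, we have $\bar f_2+\bar f_3=\mathcal A_1h$.

*Step 4: averaging.* Step 3 gives $\|PJh-Jh\|=O(1/L)$ on $\mathcal D$. By density, $\max_{j\le2\sqrt L}\|P^jJh-Jh\|\to0$ for every $h\in L^1$. Consequently Lemma S.2 holds uniformly over all numbers of steps between $k$ and $2\sqrt L$. With $M=\lfloor\sqrt L\rfloor$ and $h\in\mathcal D$,

$$\frac LM(P^MJh-Jh)=\frac1M\sum_{j<M}P^j\{L(PJh-Jh)\}=J\mathcal Ah+o(1).$$

By the Trotter–Kurtz theorem (Ethier and Kurtz, 1986, Theorem 1.6.5), such convergence on a core implies convergence of the powers of the contractions $P^M$ to $Q_\tau$, locally uniformly in $\tau$. This proves the first assertion. Lemma S.2 then gives the second. ∎

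Multiplication by a function of $v$ commutes with $J$. So Lemma S.3 also holds after restricting to events determined by $v$ at finitely many times $\lfloor\tau_iL\rfloor$. On $\{|v|>\eta\}$ these statements apply to the unmodified iteration.

### S.4 The Final Approach

It remains to show that little time is spent at very small angles. From now on nothing is modified. Let

$$\mu_0=\prod_j\frac{dv_j}{|v_j|},\qquad \mu=\frac{d\delta}\delta\otimes\mu_0,\qquad y=-\log\delta.$$

The shear preserves $\mu$. Hence the Jacobian of one step with respect to $\mu$ is the modulus of (S4).

For small $\eta_0$ and $K_0\ge d_q/d_2$, define

$$\mathcal E=\{\delta\le\eta_0,\ 0<|v|\le\eta_0,\ s\ge c|v|,\ \min_j|v_j|\ge|v|^{K_0}\}.$$

This set is invariant, by (S6) and the inequality $\log(1+d_j/s)\le(d_q/d_2)\log(1+d_2/s)$. On it, $|v^+|\ge c|v|^2$.

For a large constant $\Theta$, put $r_k=e^{-2^k}/\Theta$, so that $r_{k+1}=\Theta r_k^2$. *Stage $k$* is the part of $\mathcal E$ with $r_{k+1}<|v|\le r_k$. Let $k^*$ be the first index with $r_{k^*}\le\lambda^{-p-1}$, so that $2^{k^*}=O(L)$. Let $N^*(x)$ be the number of steps until $|v|\le r_{k^*}$.

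**Lemma S.4.** *The constants $\eta_0$ and $\Theta$ can be chosen so that the following holds for each $K_0$ and $p$. There are $\theta,C>0$ such that, for all large $k$ and $\lambda$ and all $0<\alpha\le1$,*

$$\mu\{x\text{ in stage }k:\ N^*(x)\ge\alpha L\}\le CL\,4^{kq}\exp(-\theta\alpha2^k).$$

*Proof.* We may assume that $k<k^*$.

*Step 1: entrance sets.* By (S6), for a suitable constant $K_1$, an orbit that enters $\{|v|\le r_k\}$ does so in

$$E_k=\{x\in\mathcal E:\ r_{k+2}<|v|\le r_k\le|v|+K_1\sqrt\delta\}.$$

Here $v$ ranges over a set of $\mu_0$-measure $O(2^{k(q-1)})$. For $y>2^{k+2}$ it lies in a shell of relative width $O(e^{2^k-y/2})$. Therefore

$$\mu(E_k)\le C2^{kq},\qquad \mu(E_k\cap\{y>2^{k+2}\})\le C2^{kq}e^{-2^k}.\tag{S9}$$

*Step 2: distortion.* Suppose that $x_0,\dots,x_{T-1}$ lie in stage $k$ and that $x_T\in E_{k+1}$. The error in (S4) for the step to $x_i$ is $O(\sqrt{\delta_i}+|v_i|/s_i)$. By (S6),

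$$\sum_{i\le T-2}\frac{|v_i|}{s_i}\le\frac{Cr_k}{r_{k+1}}\sum_i(|v_i|-|v_{i+1}|)\le\frac C\Theta.$$

In view of (S7), choose $\Theta$ and $\eta_0$ so that the errors of the first $(T-2)_+$ steps sum to at most one. The Jacobian of these steps is then at least $c2^T$.

Record their signs in (S4) as a word. The error bound in (S4) depends only on the image point, so that point has at most one preimage of each sign. Thus these steps define an injective map for each word.

*Step 3: the last two steps.* Call a step *critical* if $\Gamma\le K_2\omega$. Choose $K_2$ so large that all other steps have Jacobian at least one. Taking preimages under a noncritical step at most doubles $\mu$.

For a critical step, (S5) is uniformly convex in $z$. For each $v^+$, a set of length $l$ therefore has a preimage of length $O(\sqrt l)$. This bound is integrated over $v^+$ by the Cauchy–Schwarz inequality.

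Two consecutive steps cannot both be critical. Indeed, the first would give $\delta^+\le C\epsilon|v^+|$, while the second would require $\delta^+\ge c\sqrt\epsilon\,|v^+|$. Together with (S9), this shows that the points $x_{(T-2)_+}$ leading into a set $B\subset E_{k+1}$ have measure at most $C2^{kq}\mu(B)^{1/2}$.

*Step 4: counting words.* In stage $k$, $y\le CL$. A $+$ step gives $y^+=2y+O(1)$. A $-$ step requires $y>L/2$ and gives $y^+\ge2^k$. So each $-$ is followed by fewer than $r$ consecutive $+$ signs, where $2^r\le CL/2^k$.

Suppose that $y_0\le Y$, where $Y\ge2^k$. Then either the word has only $+$ signs, or it begins with at least $i_0=(\lfloor\log_2(L/Y)-C\rfloor)_+$ of them.

Put $\theta_k=\theta2^k/L$, and give each letter the weight $\vartheta=e^{\theta_k}/2$. For small $\theta$, the blocks formed by a $-$ and the $+$ signs after it have total weight

$$\sum_{j=1}^r\vartheta^j\le1+C\theta_k-2^{-r}\le1-2^{-r-1}.$$

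Since $\theta_ki_0$ is bounded, the total weight of all possible words is at most

$$C+C\vartheta^{i_0}2^r\le CY/2^k.$$

*Step 5: recursion.* Put

$$U_k=\sup_{n\le L}e^{\theta_kn}\mu\{x\in E_k:N^*(x)\ge n\}.$$

Note that $N^*(x_0)=T+N^*(x_T)$ and $\theta_{k+1}/2=\theta_k$. Summing over $T$ and over the words, Steps 2–4 give, for $n\le L$,

$$\mu\{x\text{ in stage }k:\ y\le Y,\ N^*\ge n\}\le CY2^{k(q-1)}U_{k+1}^{1/2}e^{-\theta_kn}.\tag{S10}$$

Points of $E_k$ outside stage $k$ belong to $E_{k+1}$. Hence (S9), together with (S10) for $Y=2^{k+2}$, yields

$$U_k\le C2^{kq}\left(1+U_{k+1}^{1/2}\right).$$

Since $U_{k^*}\le C2^{k^*q}$, downward induction gives $U_k\le C'4^{kq}$. Now take $Y=CL$ and $n=\alpha L$ in (S10). ∎

**Lemma S.5.** *Let $\eta_0$ be small. If the initial law of the shift process is supported in $\{0<|v|\le\eta_0\}$ and is at most $M\mu_0$, then its law on $\{v\ne0\}$ is at most $M\mu_0$ at all times.*

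*Proof.* Uniformly in $z$,

$$v_j\partial_j\log s(v,z)=\frac{d_j^2v_j^2}{\sum_id_i^2v_i^2}+O(|v|).$$

For $s'>0$, the numbers $d_j/(s'+d_j)$ have ratios bounded by $d_q/d_2$. Hence, for small $|v|$,

$$\Sigma(s',v):=\sum_j\frac{d_j}{s'+d_j}\,v_j\partial_j\log s(v,z)>0.$$

The Jacobian of $\Phi_z$ with respect to $\mu_0$ is $1+\Sigma(s(v,z),v)$, which exceeds one.

A preimage of $v^+$ has the form $W_{s'}^{-1}v^+$, where $s'=s(W_{s'}^{-1}v^+,z)$. The logarithmic derivative of the right side in $s'$ is $-\Sigma<0$. So there is at most one preimage in the ball.

Every finite composition of jumps therefore preserves the bound $M\mu_0$, and so does the limit. ∎

**Proof of Theorem 3.1.** The density of $x_0$ converges in $L^1$ to that of $\beta_0$. By approximation, we may suppose that it has compact support in the region of condition (ii). Also $L/\log\lambda\to1$.

For each $\eta>0$, Lemma S.3 gives

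$$\liminf\Pr(N_\lambda>\tau L)\ge\Pr(|v(\tau)|>\eta).$$

As $\eta\to0$, the right side increases to $\Pr(\zeta>\tau)$. Since $N_\lambda\le N^*+O(\log L)$, it suffices to prove that

$$\limsup\Pr\{N^*>(\tau+\alpha)L\}\le\Pr(\zeta\ge\tau),\qquad 0<\alpha\le1.\tag{S11}$$

First let the initial law be $Jh$, where $h$ is bounded and has compact support in $\{|v|\le\eta_0\}$ away from the coordinate hyperplanes. For large $K_0$, all but $O(1/L)$ of this law lies in $\mathcal E$. Put

$$Z_k=\{r_{k+3}<|v|\le r_k\}.$$

The shift process enters $Z_k$ before $\zeta$, at a point with $\ell\le2^{k+1}+C$. By (S8) and Markov's inequality, it stays in $Z_k$ for a further time $4^{-k}$ with probability $1-O(2^{-k})$. So it is in $Z_k$ at one of the times $j4^{-k}\le\tau$ with probability at least $\Pr(\zeta<\tau)-o(1)$, as $k\to\infty$. By Lemma S.3, the same holds in the limit for the iteration at the steps $\lfloor j4^{-k}L\rfloor$.

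By Lemmas S.3 and S.5, the law of the iterate on $Z_k$ at each such step is at most $M\mu/L$, up to an error $o(1)$. By Lemma S.4, the limiting probability of being in $Z_k$ at one of these steps, with at least $\alpha L$ steps still to go, is at most

$$CM\tau\,4^k\,4^{kq}\exp(-\theta\alpha2^k).$$

This tends to zero as $k\to\infty$, which proves (S11) for such initial laws.

For a general start, the shift process spends a positive time in $\{0<|v|\le\eta_0\}$ before $\zeta$. Choose a fine finite grid in $(0,\tau)$ and a small $\eta>0$. Apart from an arbitrarily small probability, on $\{\zeta<\tau\}$ the process satisfies $\eta<|v|\le\eta_0$ at some grid time.

Split according to the first such time. By Lemma S.3, the corresponding parts of the law of the iterate have the form $Jh_i+o(1)$. Each $h_i$ can be approximated from below by densities of the kind just treated. Summing over $i$ and using the Markov property of the shift process gives (S11). ∎
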